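# Single-Pass Spectral Low-Rank Approximation of Quaternion Matrices in Any Monotone Storage Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $v$ views of an $n\times n$ matrix, randomized subspace iteration guarantees a spectral error only within a factor of about $n^{1/(2(v-1))}$ of the optimum. We show that one pass gives a polylogarithmic factor, even if no row or column is ever available as a whole.

Let the entries of a real, complex or quaternion $m\times n$ matrix $X$ be read once, in any order that meets each row from left to right and each column from top to bottom. This includes tiled, Morton and zigzag storage and all unfoldings of a lexicographically stored tensor. Given $M\ge\|X\|_2$ and a precision parameter $\Lambda$, our algorithm stores $(m+n)k\Lambda^2\operatorname{polylog}(m+n)$ numbers. In exact arithmetic and with high probability, it returns a rank-$k$ matrix with spectral error $O(\log^3(m+n))\,(\sigma_{k+1}+2^{-\Lambda}M)$. No gap or incoherence assumption is needed.

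We also treat orders in which the part already read of each row and column always consists of at most $c$ intervals. There one pass attains error $O(\varepsilon)$ for any given $\varepsilon\ge C\sqrt c\,\log^3(m+n)\,\sigma_{k+1}$, with storage $(m+n)(1+k\sigma_1^2/\varepsilon^2)\operatorname{polylog}(m+n)$. A lower bound shows that the factor $\sqrt c$ is necessary in near-linear memory when $c\le n^{1/2-\delta}$.

## 1. Introduction

Quaternion matrices represent color images and other multichannel data as single objects, and the quaternion SVD gives their best low-rank approximations [2]. Randomized methods [3, 4] make such approximations affordable at large scale. When the matrix does not fit in fast memory, the main cost is the number of times it is read.

Ahmadi-Asl, Nobakht Kooshkghazi and Leplat [1], building on Bjarkason [5], give quaternion algorithms for any budget of $v\ge2$ views, that is, block products with $X$ or $X^H$. For a flat spectral tail and fixed block size, their error bounds exceed $\sigma_{k+1}$ by a factor of order $n^{1/(2(v-1))}$. Block Krylov iteration reaches a constant factor with $O(\log n)$ views [6]. Linear access cannot do much better: factor 2 requires $\Omega(\log n/\log\log n)$ rounds of $n^{2-\beta}$ linear measurements [7].

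The usual single-pass methods are linear sketches [8], their quaternion versions [9], and Frequent Directions [10]. Their error depends on the Frobenius norm of the tail, which can be $\sqrt n\,\sigma_{k+1}$.

The closest earlier work is by Price and Xun [11]. They proved that Oja's iteration finds the top singular vector in one pass and near-linear memory when $\sigma_1^2/\sigma_2^2\ge C\log m\log n$. Kacham and Woodruff [12] reduced this requirement to $C\log^2n$. These results concern $k=1$ and need a gap, and general $k$ is left open in [11].

They also need whole rows, because each row $x$ is used twice, in the product $x^T(xy)$. A stored matrix often does not offer this access. In Morton order, for example, the first row is complete only after a third of the matrix has been read. We therefore ask what one pass can achieve when the entries arrive in the order in which they are stored.

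The contributions are the following.

- **Monotone layouts (Theorem 10).** Suppose rows are met from left to right and columns from top to bottom. Then one pass in near-linear memory gives spectral error $O(\log^3(m+n))\,\sigma_{k+1}$ at every rank $k$, up to an additive term that is exponentially small in a precision parameter.
- **Spectral clipping (Theorem 4).** A short linear combination of products of Givens rotations behaves like a projection onto a spectral-norm ball. It can be applied to a block of vectors while the entries go by.
- **Arbitrary layouts (Theorem 6 and Corollary 7).** For a layout of fragmentation $c$, the factor is $O(\sqrt c\log^3(m+n))$. Here the storage also depends on the size of the leading singular values, and extra passes reduce this dependence.
- **A lower bound (Theorem 11).** For suitable layouts, a factor below a small multiple of $\sqrt c$ requires $\Omega(n^2/c^2)$ bits.

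Several ingredients are borrowed. Linear combinations of product formulas appear in Hamiltonian simulation [13, 14]. Lemma 3 is a Rademacher–Menshov argument, and controlling an ordered product through dyadic increments is in the spirit of rough path theory [15]. Section 5 uses recursive least squares and the log-determinant potential of online regression [16].

Section 2 fixes notation. Sections 3 and 4 present and analyze the basic algorithm, and Section 5 treats monotone layouts. Section 6 discusses cost and proves the lower bound. Sections 7 and 8 give applications and conclusions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[X]_k$ for the rank-$k$ truncated SVD. The quaternion matrices are $\mathbb Q^{m\times n}$. The letter $C$ denotes sufficiently large absolute constants. Throughout,
$$L=\lceil\log_2(m+n)\rceil+2,\qquad q=4L+1 .$$

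**Definition 1.** A *layout* is an ordering of the positions of a matrix. It is *monotone* if every row is ordered from left to right and every column from top to bottom. It has *fragmentation* at most $c$ if each of its prefixes meets each row and each column in at most $c$ intervals.

Monotone layouts have $c=1$. The Hilbert curve on a $2^a\times2^a$ matrix has $c\le3a$, since each prefix is a union of at most $3a$ squares.

In a pass, the algorithm receives every entry once, together with its position. The layout may depend on $X$ and need not be known in advance, but it is independent of the algorithm's random choices. Arithmetic is exact and storage is counted in real numbers, except in Section 6. For a quaternion matrix, the layout assumptions apply to each of the four real components, which may be interleaved in any way.

**Reduction to real matrices.** Let $X=X_1+X_2\mathbf i+X_3\mathbf j+X_4\mathbf k$. Its real $4m\times4n$ representation has the singular values of $X$, each repeated four times, and contains each $X_a$ as a block up to sign. Hence
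$$\|X_a\|\le\|X\|,\qquad \sigma_{4k+1}(X_a)\le\sigma_{k+1}(X). \tag{1}$$
We approximate the four components separately, and the errors add. Complex matrices are handled in the same way. Any approximation $\widetilde X$ in factored form can then be truncated, and Weyl's inequality gives
$$\|X-[\widetilde X]_k\|\le\sigma_{k+1}(X)+2\|X-\widetilde X\|. \tag{2}$$

A *test matrix of width $\ell$* has $\ell$ columns and independent $N(0,1/\ell)$ entries. For $\lambda>0$ put
$$d_\lambda(E)=\sum_i\frac{\sigma_i(E)^2}{\sigma_i(E)^2+\lambda^2}.$$

**Lemma 1** ([17]). *Let $E$ be a fixed real matrix and $0<\gamma<1$. Let $\Omega$ be a test matrix of width $\ell\ge C(d_\lambda(E)+u^2)/\gamma^2$. With probability at least $1-2e^{-u^2}$, all $x$ satisfy*
$$\big|\,\|x^TE\Omega\|-\|x^TE\|\,\big|\le\gamma\big(\|x^TE\|^2+\lambda^2\|x\|^2\big)^{1/2}.$$

Indeed, the deviation inequality of [17] says that, with this probability,
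$$\sup_{\|x\|\le1}\big|\|x^TK\Omega\|-\|x^TK\|\big|\le C(\|K\|_F+u\|K\|)/\sqrt\ell .$$
Take $K=(EE^T+\lambda^2I)^{-1/2}E$.

The next lemma is the classical interpolation form of Bernstein's inequality.

**Lemma 2.** *Let $x_a=\cos(a\pi/q)$ for $0\le a\le q$. There are weights $w_a$ with $\sum_a|w_a|=q$ such that $\sum_aw_ap(x_a)=p'(0)$ for every polynomial $p$ of degree at most $q$.*

*Proof.* The nodes are the zeros of $\omega(x)=(1-x^2)T_q'(x)$, where $T_q$ is the Chebyshev polynomial. Since $q$ is odd, $\omega$ is even and $\omega(0)\ne0$. Differentiating the Lagrange formula at $0$ gives $w_a=-\omega(0)/(x_a^2\omega'(x_a))$. These weights alternate in sign, and $T_q(x_a)=(-1)^a$. Therefore $\sum_a|w_a|=|T_q'(0)|=q$. ∎

## 3. Proposed single-pass algorithm

For a real matrix $Y$, let
$$S(Y)=\begin{bmatrix}0&Y\\-Y^T&0\end{bmatrix}.$$
For a set $I$ of times, let $Y_I$ keep the entries read at those times and be zero elsewhere. Put $S_I=S(Y_I)$ and $S_t=S_{\{t\}}$. For real $z$, define
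$$M_0(z)=I,\qquad M_t(z)=\big(I-\tfrac z2S_t\big)^{-1}\big(I+\tfrac z2S_t\big)M_{t-1}(z),$$
and let $M(z)$ be the final product. Each factor is a Givens rotation on the two coordinates belonging to the row and the column of the current entry.

Given a tolerance $\varepsilon>0$, set $\eta=q/\varepsilon$ and
$$\operatorname{Clip}(Y)=\frac1\eta\sum_{a=0}^qw_aM(\eta x_a). \tag{3}$$

This is a finite-difference formula for $M'(0)=S(Y)$. Its norm never exceeds $\varepsilon$, but we will show that it is accurate when $\|Y\|$ is small. Subtracting $\operatorname{Clip}(X)$ from $S(X)$ therefore cancels the spectral tail while moving the matrix by at most $\varepsilon$. What remains can be recovered from an ordinary sketch.

**Algorithm 1** (real $X$, tolerance $\varepsilon$, width $\ell$).

1. Draw independent test matrices $\Omega,\Omega'$ with $m+n$ rows and widths $\ell$ and $C\ell$. Set $U=0$ and $K_0=\dots=K_q=[\Omega\ \Omega']$.
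2. When entry $t$ arrives, add $S_t[\Omega\ \Omega']$ to $U$. For each $a$, apply the $t$-th rotation with $z=\eta x_a$ to $K_a$.
3. Form $[Z\ Z']=U-\eta^{-1}\sum_aw_aK_a$. This equals $E[\Omega\ \Omega']$, where $E=S(X)-\operatorname{Clip}(X)$.
4. Let $Q$ be an orthonormal basis of the range of $Z$, and put $\widetilde S=Z'(Q^T\Omega')^\dagger Q^T$. Return the upper right $m\times n$ block $\widetilde X$ of $\widetilde S$, in factored form.

Step 4 is a variant of the single-pass reconstruction in [3]. The storage is $O((m+n)L\ell)$.

## 4. Theoretical results

Lemma 3 and Theorem 4 hold for any real matrix whose two dimensions sum to at most $2^{L-1}$, read in a layout of fragmentation at most $c$.

**Lemma 3.** *For every family of disjoint time intervals $I$,*
$$\Big\|\sum_IS(N_I)^TS(N_I)\Big\|\le4cL^2\|N\|^2 .$$

*Proof.* The sum is block diagonal with blocks $\sum_IN_IN_I^T$ and $\sum_IN_I^TN_I$. By symmetry it suffices to bound the second.

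Bisect the column indices recursively. This tree has at most $L$ levels, and every interval of columns is a disjoint union of at most $2L$ of its nodes. A time interval is a difference of two prefixes. It therefore meets row $i$ in at most $2c$ intervals, which split into a family $\mathcal J(I,i)$ of at most $4cL$ nodes. By Cauchy–Schwarz,
$$\|N_Iy\|^2\le4cL\sum_i\sum_{J\in\mathcal J(I,i)}(N_{i,J}\,y_J)^2 .$$
Each pair $(i,J)$ occurs for at most one $I$. Summing over $I$, and then including all nodes $J$, gives
$$\sum_I\|N_Iy\|^2\le4cL\sum_J\|N_{:,J}\,y_J\|^2\le4cL^2\|N\|^2\|y\|^2 .\qquad∎$$

**Theorem 4** (spectral clipping). *Every $Y$ satisfies $\|\operatorname{Clip}(Y)\|\le\varepsilon$. If $N$ has the same size as $Y$ and $120\sqrt c\,L^3\|N\|\le\varepsilon$, then*
$$\|\operatorname{Clip}(Y)-S(N)\|_F\le400L^{5/2}\|Y-N\|_F+2^{-L}\varepsilon . \tag{4}$$

*Proof.* The first claim follows from Lemma 2, since each $M(z)$ is orthogonal. For the second, put $F=Y-N$.

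*Step 1: a linear equation for the increments.* Bisect the time axis recursively. This tree has at most $2L$ levels and at most $2^{2L-3}$ nodes. If $I'$ is a left child, let $I'_+$ be its right sibling. Put $\Delta_t=M_t-M_{t-1}$ and $\Delta_I=\sum_{t\in I}\Delta_t$. Then
$$\Delta_t=zS_t\big(M_{t-1}+\tfrac12\Delta_t\big),\qquad M_{t-1}=M_0+\sum_{I':\,t\in I'_+}\Delta_{I'} .$$
Summing over $t$ in a node $I$ gives
$$\Delta_I=zS_I+z\sum_{I'\text{ left child}}S_{I\cap I'_+}\Delta_{I'}+\frac z2\sum_{t\in I}S_t\Delta_t .$$
Stack the $\Delta_I$, over all nodes, into a block column $\Delta(z)$, and stack the $S_I$ into $b$. The equation becomes
$$\Delta(z)=zb+zA(Y)\Delta(z), \tag{5}$$
where the block matrix $A(Y)$ is linear in $Y$ and independent of $z$. Each $\Delta_I$ is a difference of two orthogonal matrices, so $\|\Delta(z)\|_F\le2^{2L}$.

*Step 2: bounds on $A$.* Fix the level of $I$ and the level of $I'$, and consider the blocks $S(N_{I\cap I'_+})$. Two nodes that meet are nested. After a permutation, these blocks therefore form a direct sum of block columns or a direct sum of block rows, each indexed by disjoint time intervals.

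The blocks are skew-symmetric, so Lemma 3 bounds the norm in both cases by $2\sqrt c\,L\|N\|$. With $F$ in place of $N$, the Frobenius norm is at most $\sqrt2\|F\|_F$, because each position is read once. The terms $\frac12S_t$ satisfy the same bounds with a factor $\frac12$. Assembling the at most $2L\times2L$ pairs of levels gives
$$\|A(N)\|\le6\sqrt c\,L^2\|N\|,\qquad\|A(F)\|_F^2\le18L^2\|F\|_F^2 .$$

Since $q\le5L$, we have $\|\eta A(N)\|\le\frac14$. The number $r$ of singular values of $\eta A(F)$ above $\frac14$ satisfies
$$r\le288\,q^2L^2\|F\|_F^2/\varepsilon^2 .$$
Thus $\eta A(Y)=A_0+A_1$ with $\|A_0\|\le\frac12$ and $\operatorname{rank}A_1\le r$. By telescoping, $(\eta A(Y))^q-A_0^q$ has rank at most $qr$.

*Step 3: the remainder.* Write $A=A(Y)$, and let $\Gamma$ select the root block. Iterating (5) gives
$$M(z)=M_0+\sum_{j=1}^qz^j\,\Gamma A^{j-1}b+z^q\,\Gamma A^q\Delta(z).$$
Formula (3) is exact on the polynomial part, whose derivative at zero is $\Gamma b=S(Y)$. Hence
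$$\operatorname{Clip}(Y)-S(Y)=\Gamma(\eta A)^qG,\qquad G=\frac1\eta\sum_aw_ax_a^q\Delta(\eta x_a).$$
Here $\|G\|_F\le2^{2L}\varepsilon$, so $\|\Gamma A_0^qG\|_F\le2^{-L}\varepsilon$.

It follows that $R=\operatorname{Clip}(Y)-S(N)$ lies within Frobenius distance $\sqrt2\|F\|_F+2^{-L}\varepsilon$ of a matrix of rank at most $qr$. This controls all but the first $qr$ singular values of $R$. Those are at most $\|R\|\le2\varepsilon$. Therefore
$$\|R\|_F\le2\varepsilon\sqrt{qr}+\sqrt2\|F\|_F+2^{-L}\varepsilon\le(34q^{3/2}L+\sqrt2)\|F\|_F+2^{-L}\varepsilon,$$
which implies (4). ∎

**Lemma 5.** *Let $S$ be skew-symmetric and let $E$ be a fixed matrix with $\|S-E\|\le\varepsilon$. Let $\ell\ge C(d_\varepsilon(E)+u^2)$. Apply step 4 of Algorithm 1 to $Z=E\Omega$ and $Z'=E\Omega'$. Then $\|S-\widetilde S\|\le13\varepsilon$ with probability at least $1-6e^{-u^2}$.*

*The same holds if $Z$ and $Z'$ are each perturbed by at most $\varepsilon/2$ in norm, provided $Z$ remains independent of $\Omega'$.*

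*Proof.* We use Lemma 1 three times with $\gamma=\frac14$. Let $P=QQ^T$. A unit vector $x$ with $Px=0$ has $\|x^TE\Omega\|\le\varepsilon/2$. Thus
$$\|x^TE\|\le\varepsilon/2+\tfrac14(\|x^TE\|+\varepsilon),$$
so $\|x^TE\|\le\varepsilon$. Hence $\|(I-P)S\|\le2\varepsilon$. Skew-symmetry gives $\|S(I-P)\|\le2\varepsilon$, and so $\|E(I-P)\|\le3\varepsilon$.

Now condition on $Q$. Lemma 1 for $Q^T$, with $\lambda=1$, shows that $Q^T\Omega'$ has full row rank and $\|(Q^T\Omega')^\dagger\|\le2$. Lemma 1 for $E(I-P)$, with $\lambda=\varepsilon$, gives $\|E(I-P)\Omega'\|\le4\varepsilon$. Writing $E\Omega'=EQ(Q^T\Omega')+E(I-P)\Omega'$, we get
$$\|\widetilde S-EP\|\le2(4\varepsilon+\varepsilon/2)=9\varepsilon .$$
Finally, $\|S-EP\|\le4\varepsilon$. ∎

**Theorem 6** (arbitrary layouts). *Let $X=H+N\in\mathbb Q^{m\times n}$ be read in a layout of fragmentation at most $c$. Suppose that*
$$\varepsilon\ge120\sqrt c\,L^3\|N\|,\qquad\ell\ge C\big(L+L^5\|H\|_F^2/\varepsilon^2\big).$$
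*Then Algorithm 1, run on the four components in a single pass, gives $\|X-\widetilde X\|\le52\varepsilon$ with probability at least $1-1/(m+n)$.*

In particular, one may take $H=[X]_k$, so that $\|N\|=\sigma_{k+1}$ and $\|H\|_F^2\le k\sigma_1^2$.

*Proof.* By (1), each component satisfies the hypotheses, so assume that $X$ is real. Theorem 4 gives $\|S(X)-E\|\le\varepsilon$. Since $E=S(H)-(\operatorname{Clip}(X)-S(N))$, it also gives
$$\|E\|_F\le402L^{5/2}\|H\|_F+\varepsilon .$$
Use $d_\varepsilon(E)\le\|E\|_F^2/\varepsilon^2$ and apply Lemma 5 with $u^2=L+2$. Each component has error at most $13\varepsilon$, except with probability $2^{-L}$. ∎

**Corollary 7** (a budget of $v$ passes). *Let the layout have fragmentation at most $c$, and let $\theta\ge\sigma_{k+1}(X)$, $M\ge\|X\|$ and $\rho\ge2$ be given. With $v$ passes and storage $O((m+n)k\rho^2L^6)$, one obtains a matrix of rank at most $k$ with spectral error at most*
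$$C\sqrt c\,L^3\theta+\rho^{-v}M,$$
*with probability at least $1-v/(m+n)$.*

*Proof.* Let $H=[X]_k$. We maintain $X^{(j)}$ of rank at most $k$ with $\|H-X^{(j)}\|\le e_j$, starting from $X^{(0)}=0$ and $e_0=M$.

Apply Theorem 6 to $X-X^{(j)}$ with $\varepsilon=\max\{120\sqrt c\,L^3\theta,\ e_j/(106\rho)\}$. Since $\|H-X^{(j)}\|_F\le\sqrt{2k}\,e_j$, width $O(k\rho^2L^5)$ suffices. Adding $X^{(j)}$ to the output gives a matrix within $53\varepsilon$ of $H$. Its rank-$k$ truncation $X^{(j+1)}$ is within $e_{j+1}=106\varepsilon$ of $H$, by (2). Iterating proves the claim. ∎

## 5. Proposed recursive algorithm for monotone layouts

The width in Theorem 6 grows with the leading singular values. To remove this dependence, observe that the rotations need not be driven by $X$ itself. For every matrix $X^\circ$, the difference $S(X)-\operatorname{Clip}(X^\circ)$ is within $\varepsilon$ of $S(X)$. It is numerically of low rank as soon as $X^\circ$ is close to the tail of $X$ in Frobenius norm. We construct such an $X^\circ$ during the pass, using the sketch of each block to suppress the large directions in the next one.

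**The filter.** Let $B$ have rows $b_1,b_2,\dots$. Let $W=W(B)$ be the upper triangular matrix with positive diagonal and $WW^T=(I+BB^T)^{-1}$. For a row vector $y$, the recursive least squares formula reads
$$(yW)_j=\frac{y_j-b_jG_j^{-1}\sum_{t<j}b_t^Ty_t}{(1+b_jG_j^{-1}b_j^T)^{1/2}},\qquad G_j=I+\sum_{t<j}b_t^Tb_t. \tag{6}$$
Indeed, both sides are the normalized innovations of a Gaussian vector with covariance $I+BB^T$. Since $\|W\|\le1$,
$$\|I-W\|_F^2\le2\sum_j(1-W_{jj})\le-2\log\det W=\log\det(I+BB^T). \tag{7}$$

**The tree.** Pad the real matrix $X$ with zeros to size $s\times s$, where $s=2^{L-2}$. Feeding the extra zeros last, in row-major order, keeps the layout monotone.

Halve the square by alternating horizontal and vertical cuts until single entries remain. This gives a binary tree of rectangles with fewer than $2L$ levels. The first child $D_1$ of a node $D$ is its top or left half, and $D_2$ is the other half. Given $\theta>0$, put
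$$\varepsilon=120L^3\theta,\qquad\tau=128L\varepsilon .$$

**Algorithm 2** (real $X$, parameter $\theta$, width $\ell$). Each node $D$ has an input matrix $Y_D$ and an independent test matrix $\Omega_D$ of width $\ell$. The input of the root is $X$.

1. At an internal node, let $Y_1,Y_2$ be the two halves of $Y_D$, and set $Y_{D_1}=Y_1$.
2. If the cut is horizontal, let $B$ consist of the rows of $Z_{D_1}/\tau$ that belong to the columns of $D_1$, and set $Y_{D_2}=Y_2W(B)$. If it is vertical, use the rows that belong to the rows of $D_1$, and set $Y_{D_2}=W(B)^TY_2$.
3. At a leaf, set the corresponding entry of $X^\circ$ to $Y_D$ if $|Y_D|\le\tau$, and to zero otherwise.
4. At every node, with $X^\circ_D$ the restriction of $X^\circ$ to $D$, accumulate
$$Z_D=E_D\Omega_D,\qquad E_D=S(Y_D)-\operatorname{Clip}(X_D^\circ).$$
5. At the root, also accumulate $E_D\Omega'$. Apply step 4 of Algorithm 1 and discard the padding.

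These definitions are not circular. The matrix $E_D$ depends only on the test matrices of nodes that precede $D$ in postorder, so it is independent of $\Omega_D$. The layout need not follow the tree, and $D_2$ may begin before $D_1$ is complete.

**Lemma 8.** *In every monotone layout, Algorithm 2 runs in one pass with storage $O((m+n)L^2\ell)$.*

*Proof.* When entry $(i,j)$ arrives, go down its path in the tree and compute the corresponding entries of the $Y_D$ and of $X^\circ$. Then update the sketches on that path, as in Algorithm 1.

We check that step 2 is possible. Suppose that the cut is horizontal and $(i,j)\in D_2$. By monotonicity, all entries of $D_1$ in columns up to $j$ have been processed. A sketch row belonging to a column changes only when an entry of that column is processed. So all rows of $B$ needed in (6) are final. Row $i$ arrives from left to right, so the sum in (6) can be kept as a running vector of length $\ell$. Vertical cuts are symmetric.

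Only partly read nodes need storage. One whose longer side is $w$ needs $O(wL\ell)$ numbers for its sketch, its matrix $B$ and its running sums.

The nodes of a level form a grid. Once a cell has been started, all cells strictly above and to its left are complete. Hence each diagonal of the grid contains at most one partly read cell, and the level contains $O(s/w)$ of them. Each level therefore needs $O(sL\ell)$ numbers.

One shared $\ell\times\ell$ workspace suffices to form $G_j$. This fits the bound if $\ell\le s$. Otherwise the whole matrix and its filters can be stored directly. ∎

We now analyze the error. Suppose $\theta\ge\sigma_{k+1}(X)$, and write $X=H+N$ with $H=[X]_k$. Apply the restrictions and filters of the actual run to $H$ and $N$ separately. The filters are contractions, so
$$Y_D=H_D+N_D,\qquad\operatorname{rank}H_D\le k,\qquad\|H_D\|\le\|X\|,\qquad\|N_D\|\le\theta .$$
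In particular, $\|E_D-S(H_D)\|\le2\varepsilon$ at every node. Define
$$\Phi(A)=\log\det(I+AA^T/\tau^2),\qquad\psi(D)=\Phi(H_D)+|D|/s^2,$$
where $|D|$ is the number of entries in $D$. Also put
$$|x|_A=(\tau^2\|x\|^2+\|x^TA\|^2)^{1/2},\qquad\gamma=1/(4L).$$
Call $D$ *good* if
$$(1-\gamma)|x|_{E_D}\le|x|_{Z_D}\ \text{ for all }x,\qquad\text{and}\qquad\Phi(Z_D)\le4\Phi(E_D). \tag{8}$$

**Lemma 9.** *If all proper descendants of $D$ are good, then*
$$\|X_D^\circ-N_D\|_F\le10\tau\sqrt{\psi(D)},\qquad\Phi(E_D)\le6000^2L^5\psi(D). \tag{9}$$

*Proof.* We use induction on the height of $D$.

*Step 1: the potential is almost conserved.* Let $D'$ be an internal node in the subtree of $D$. By symmetry, assume that its cut is horizontal, and let $H_1,H_2$ be the halves of $H_{D'}$. Its first child is good and $2\varepsilon/\tau\le\gamma$. Hence
$$|x|_{S(H_1)}\le(1+\gamma)|x|_{E_{D_1'}}\le\frac{1+\gamma}{1-\gamma}|x|_{Z_{D_1'}} .$$
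Put $\mu=((1+\gamma)/(1-\gamma))^2$, and restrict $x$ to the column coordinates. This gives $I+H_1^TH_1/\tau^2\preceq\mu(I+BB^T)$, that is,
$$WW^T\preceq\mu\,(I+H_1^TH_1/\tau^2)^{-1}.$$

The determinant identity
$$\Phi(H_{D'})=\Phi(H_1)+\log\det\big(I+H_2(I+H_1^TH_1/\tau^2)^{-1}H_2^T/\tau^2\big)$$
and the inequality $\log(1+\mu t)\le\mu\log(1+t)$ now yield
$$\Phi(H_2W)\le\mu\big(\Phi(H_{D'})-\Phi(H_1)\big).$$
Thus $\psi(D'_1)+\psi(D'_2)\le\mu\psi(D')$. Since $\mu^{2L}\le8$, every level of the subtree satisfies
$$\sum_{D'\text{ in the level}}\psi(D')\le8\psi(D). \tag{10}$$

*Step 2: the filters change the tail little.* Let $N^{(j)}$ be the matrix on $D$ assembled from the blocks $N_{D'}$ at depth $j$ below $D$. Thus $N^{(0)}=N_D$.

On each such $D'$, the difference $N^{(j+1)}-N^{(j)}$ has Frobenius norm at most $\theta\|I-W\|_F$, where $W$ is the filter of $D'$. By (7), (8) and the induction hypothesis,
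$$\|I-W\|_F^2\le\Phi(Z_{D_1'})\le4\cdot6000^2L^5\psi(D_1').$$
Use (10) within each level, and the triangle inequality across levels. The total change from $N_D$ to the leaf level is at most
$$2L\theta\cdot6000\sqrt{32L^5\psi(D)}\le5\tau\sqrt{\psi(D)},$$
because $\tau=15360L^4\theta$.

*Step 3: the leaves.* At a leaf, write the input as $h+\nu$, where $h$ comes from $H$ and $|\nu|\le\theta$. If the entry is kept, it differs from $\nu$ by $|h|\le2\tau$. If it is set to zero, it differs from $\nu$ by at most $\theta\le|h|$. In both cases the squared difference is at most
$$\min\{h^2,4\tau^2\}\le3\tau^2\log(1+h^2/\tau^2).$$
By (10), these squares sum to at most $24\tau^2\psi(D)$. Together with Step 2, this proves the first bound in (9). It also covers the case in which $D$ is a leaf.

*Step 4: clipping.* Put $R=\operatorname{Clip}(X^\circ_D)-S(N_D)$. Theorem 4 with $c=1$, together with $\psi(D)\ge s^{-2}$, gives
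$$\|R\|_F\le4001L^{5/2}\tau\sqrt{\psi(D)} .$$
We have $E_D=S(H_D)-R$, and so $E_DE_D^T\preceq2S(H_D)S(H_D)^T+2RR^T$. Each singular value of $H_D$ occurs twice in $S(H_D)$. Therefore
$$\Phi(E_D)\le4\Phi(H_D)+2\|R\|_F^2/\tau^2\le6000^2L^5\psi(D).\qquad∎$$

**Theorem 10** (one pass in every monotone layout). *Let $X\in\mathbb Q^{m\times n}$ be read in any monotone layout. Let $M\ge\|X\|$ and integers $k,\Lambda\ge1$ be given. There is a randomized one-pass algorithm with storage $O((m+n)k\Lambda^2L^9)$ that returns $\widetilde X$ in factored form such that*
$$\|X-\widetilde X\|\le CL^3\big(\sigma_{k+1}(X)+2^{-\Lambda}M\big)$$
*with probability at least $1-1/(m+n)$. The rank-$k$ matrix $[\widetilde X]_k$ satisfies the same bound with a larger constant.*

*Proof.* First let $X$ be real, and fix $\theta\ge\max\{\sigma_{k+1},2^{-\Lambda}M\}$. Run Algorithm 2 with $\ell=Ck\Lambda L^7$. Every node satisfies
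$$\psi(D)\le1+k\log(1+4^\Lambda)\le3k\Lambda .$$

Condition on the test matrices preceding $D$ in postorder, and suppose that all those nodes are good. Lemma 9 gives
$$d_\tau(E_D)\le\Phi(E_D)=O(k\Lambda L^5).$$
Lemma 1, with $\lambda=\tau$ and $\gamma=1/(4L)$, then gives the first condition in (8).

Next apply Lemma 1 to each of the at most $2^L$ right singular vectors $v_i$ of $E_D$, obtaining $\|v_i^T\Omega_D\|\le2$. Hadamard's inequality in the left singular basis gives
$$\Phi(Z_D)\le\sum_i\log\big(1+4\sigma_i(E_D)^2/\tau^2\big)\le4\Phi(E_D).$$
This is the second condition. Take $u^2=10(L+\Lambda)$ in these applications. There are fewer than $4^L$ nodes, so all are good except with probability $2^{-L-\Lambda-1}$.

At the root, $\|S(X)-E_D\|\le\varepsilon$. Once its proper descendants are good, we also have
$$d_\varepsilon(E_D)\le(\tau/\varepsilon)^2d_\tau(E_D)=O(k\Lambda L^7).$$
Lemma 5 now shows that the run has error at most $13\varepsilon$, with total failure probability at most $2^{-L-\Lambda}$.

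Since $\sigma_{k+1}$ is unknown, run the values $\theta_j=2^{j-\Lambda}M$, for $0\le j\le\Lambda$, during the same pass. Let $\varepsilon_j$ and $\widetilde X_j$ be their tolerances and outputs. Following Lepski [19], return $\widetilde X_j$ for the smallest $j$ such that
$$\|\widetilde X_j-\widetilde X_i\|\le26\varepsilon_i\qquad\text{for all }i\ge j .$$

Let $j_*$ be the first index with $\theta_{j_*}\ge\sigma_{k+1}$. With probability at least $1-2^{-L}$, all runs $i\ge j_*$ succeed. Then $j_*$ passes the test, so the selected index is at most $j_*$ and its error is at most $39\varepsilon_{j_*}$. Moreover, $\theta_{j_*}\le\max\{2\sigma_{k+1},2^{-\Lambda}M\}$.

The storage bound follows from Lemma 8. For quaternion $X$, apply the real result with rank $4k$ to each component, and use (1). The last assertion follows from (2). ∎

## 6. Execution cost

Algorithm 1 performs $O(L\ell)$ operations per nonzero entry, plus $O((m+n)\ell(L+\ell))$ operations outside the pass. Algorithm 2 uses polynomially many operations.

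Algorithm 1 also works with short words. Regard its test matrices as part of the random tape, and round the accumulators after each update. Later rotations are orthogonal, so rounding errors at most add. Thus $O(\log(mn\ell(2+\|X\|/\varepsilon)))$ bits per number keep $Z$ and $Z'$ within the perturbation allowed by Lemma 5.

The next result applies to all algorithms, with unlimited computation and a free random tape.

**Theorem 11.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $c$ be a power of two, let $n=cb$ with $b\ge c$, and put $\theta=C_0\sqrt n$. There is an $n\times n$ layout of fragmentation at most $c$ for which the following holds whenever $1\le\alpha\le c_0\sqrt c$.*

*Suppose a one-pass algorithm attains $\|X-\widetilde X\|\le\alpha\theta$ with probability at least $2/3$, for every $X\in\{-1,0,1\}^{n\times n}$ with $\sigma_2(X)\le\theta$ and $\|X\|\le2\sqrt c\,\theta$. Then it stores at least $n^2/(50c^2)$ bits.*

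*Proof.* Divide the matrix into $c\times c$ tiles of size $b\times b$, and let $\mathsf H=(h_{pt})$ be a Hadamard matrix of order $c$. Read first the positions in tiles with $h_{pt}=1$, and then the rest, using row-major order in each phase. The fragmentation is at most $c$.

Let $A=[A_1\cdots A_c]$ be a uniformly random $b\times n$ sign matrix, with square blocks $A_t$ and rows $a_i^T$. For each row $i$, choose an independent uniform $\pi(i)\in\{1,\dots,c\}$. Call the part of that row in $A_{\pi(i)}$ *hidden*. There are $b^2$ hidden signs.

Let $A^{(i)}$ be $A$ with the hidden signs and all of row $i$ replaced by zero. Define $X^{(i)}$ by putting $A_t$ in tile $(p,t)$ if $h_{pt}=1$, and $-A_t^{(i)}$ otherwise. Then
$$X^{(i)}=\tfrac12\,\mathbf 1_c\otimes(A-A^{(i)})+\tfrac12(\mathsf H\otimes I_b)\operatorname{diag}_t(A_t+A_t^{(i)}).$$

Put $\beta=\max_t\|A_t\|$. The norm bound for sign matrices, $\Pr\{\|A_t\|>C(\sqrt b+u)\}\le2e^{-u^2}$ [18, Theorem 4.4.5], gives $\beta\le C\sqrt b$ with probability at least $0.99$.

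After a row permutation, $A-A^{(i)}-e_ia_i^T$ is block diagonal, with blocks made of rows of the $A_t$. Its norm is therefore at most $\beta$. Consequently, on this event,
$$X^{(i)}=\tfrac12(\mathbf 1_c\otimes e_i)a_i^T+N,\qquad\|N\|\le\tfrac32\sqrt c\,\beta\le\theta$$
for a suitable $C_0\ge1$. In particular, $X^{(i)}$ is an admissible input.

If the algorithm succeeds, the vector $\widehat a_i^T=\frac2c(\mathbf 1_c\otimes e_i)^T\widetilde X$ satisfies
$$\|\widehat a_i-a_i\|\le2(\alpha+1)\theta/\sqrt c\le\sqrt n/4$$
for small enough $c_0$. It then has at most $n/16$ wrong signs. The run on $X^{(i)}$ does not depend on $\pi(i)$. So the average probability of guessing a hidden sign wrongly is at most $0.01+\frac13+\frac1{16}<0.41$.

The memory state after the first phase is the same for all $i$. All $b$ runs can be completed from that state, $\pi$, the random tape, and the signs that are not hidden. Given the last three, the hidden signs are independent and uniform.

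By Fano's inequality and concavity of the binary entropy $h_2$, the state has entropy at least $(1-h_2(0.41))b^2\ge b^2/50$ bits. ∎

On these inputs $\|[X]_1\|_F=O(\sqrt c\,\theta)$. If Theorem 6 held for $\varepsilon$ equal to a small constant times $\sqrt c\,\theta$, it would use only $n\operatorname{polylog}n$ bits. For $c\le n^{1/2-\delta}$, with $\delta>0$ fixed, this is impossible. In that range, the dependence on $c$ in Theorem 6 is optimal up to the factor $L^3$.

## 7. Applications

**Stored matrices.** Row-major, column-major, Morton and zigzag layouts are monotone. So are tiled layouts with any number of levels, if each level is in row-major or column-major order. Theorem 10 covers all of them, whether the color channels are interleaved or stored as separate planes.

**Tensors.** Let a tensor, such as a color video, be stored lexicographically. Choose any set of modes as the row index and the others as the column index, each ordered lexicographically. This unfolding is read in a monotone layout. One pass therefore gives the guarantee of Theorem 10 for any chosen collection of unfoldings, with the storage and failure probabilities added.

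**Growing matrices.** Suppose rows and columns are appended to a matrix in any interleaving, with known bounds on the final size. Reading each new row from left to right and each new column from top to bottom gives a monotone layout. Theorem 10 applies without revisiting old data.

**Slowly decaying spectra.** Run Theorem 10 with rank $r\ge k$ and truncate to rank $k$. By (2), the error is at most
$$\sigma_{k+1}+CL^3(\sigma_{r+1}+2^{-\Lambda}M).$$
Suppose $\sigma_j=j^{-a}$ for a fixed $a>0$. Then $r=O(k(CL^3/\zeta)^{1/a})$ and $\Lambda=O_a(\log(kL/\zeta))$ give error at most $(1+\zeta)\sigma_{k+1}$ in one pass. For fixed block size, the $v$-view bounds of [1] remain bounded as $n$ grows only when $a>1/(2(v-1))$.

## 8. Conclusion and future work

A pass over a matrix is much more powerful than a block product with it. In every monotone layout, one pass in near-linear memory gives a spectral approximation within a polylogarithmic factor, up to the chosen precision. For general layouts, the worst-case loss is governed by the square root of the fragmentation, in the sense of Theorems 6 and 11.

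The results are asymptotic. The constants and powers of $L$ are large, and no numerical experiments are reported. Three questions remain.

- **Non-monotone layouts.** Can the dependence on $\|[X]_k\|_F$ in Theorem 6 be removed in one pass, for example for the Hilbert curve?
- **Logarithmic factors.** We do not claim that $L^3$ is optimal. With whole rows and $k=1$, a ratio $\sigma_1/\sigma_2$ of order $\log n$ already suffices to find the top singular vector [12].
- **Finite precision.** Algorithm 2 has been analyzed only in exact arithmetic.

## References

1. S. Ahmadi-Asl, M. Nobakht Kooshkghazi, V. Leplat, Pass-efficient randomized algorithms for low-rank approximation of quaternion matrices, arXiv:2507.13731 (2025).
2. F. Zhang, Quaternions and matrices of quaternions, *Linear Algebra Appl.* 251 (1997).
3. N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).
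4. Q. Liu, S. Ling, Z. Jia, Randomized quaternion singular value decomposition for low-rank approximation, arXiv:2011.03368.
5. E. K. Bjarkason, Pass-efficient randomized algorithms for low-rank matrix approximation using any number of views, *SIAM J. Sci. Comput.* 41 (2019).
6. C. Musco, C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, NeurIPS (2015).
7. P. Kacham, D. P. Woodruff, Lower bounds on adaptive sensing for matrix recovery, arXiv:2311.17281.
8. J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher, Practical sketching algorithms for low-rank matrix approximation, *SIAM J. Matrix Anal. Appl.* 38 (2017).
9. C. Chang, Y. Yang, Randomized large-scale quaternion matrix approximation: practical rangefinders and one-pass algorithm, arXiv:2404.14783.
10. M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff, Frequent Directions: simple and deterministic matrix sketching, *SIAM J. Comput.* 45 (2016).
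11. E. Price, Z. Xun, Spectral guarantees for adversarial streaming PCA, FOCS (2024), arXiv:2408.10332.
12. P. Kacham, D. P. Woodruff, Approximating the top eigenvector in random order streams, arXiv:2412.11963.
13. A. M. Childs, N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, *Quantum Inf. Comput.* 12 (2012).
14. G. H. Low, V. Kliuchnikov, N. Wiebe, Well-conditioned multiproduct Hamiltonian simulation, arXiv:1907.11679.
15. T. J. Lyons, Differential equations driven by rough signals, *Rev. Mat. Iberoam.* 14 (1998).
16. K. S. Azoury, M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, *Mach. Learn.* 43 (2001).
17. C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in *Geometric Aspects of Functional Analysis*, Springer (2017).
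18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
19. O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990).
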